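# A Bit Off Shannon: The Price of a Universal Information Measure for Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) requires a choice of entropy with which to measure information. We determine how well a single choice can serve all $K$-armed bandits. For every continuous concave entropy and every horizon $T\ge K$, we construct a problem class with minimax regret $O(\sqrt T)$ on which IDS has Bayesian regret $\Omega(\sqrt T\log K)$. This is tight: the Tsallis entropy of order $1-1/\log K$ is within a factor $O(\log K)$ of every bound that any entropy certifies, on any class, through a uniformly bounded information ratio. The corresponding factor is $\Theta(K^{1/4})$ for the Tsallis entropy of order $1/2$, and $\Theta(\sqrt{\min\{K,\log T\}\log K})$ for Shannon entropy. In particular, each of these two versions of IDS can beat the other by a polynomial factor, which answers questions of Devraj, Van Roy and Xu.

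## 1 Introduction

A bandit agent chooses among $K$ arms for $T$ rounds, and must weigh what an arm pays against what it teaches. Information-directed sampling [11] does so by minimizing the *information ratio*: squared expected regret divided by the expected drop in the entropy of the optimal arm.

Devraj, Van Roy and Xu [1] asked which entropy to use. The known regret bounds are $\sqrt{KT\log(K)/2}$ for Shannon entropy [11] and $\sqrt{2KT}$ for the Tsallis entropy of order $1/2$ [8], yet the two algorithms performed alike in their experiments. They gave a problem with side observations on which Shannon entropy does better, but found no multi-armed bandit that separates the two in either direction. They also proposed adapting the entropy to the application.

This paper determines how much is lost without such adaptation. Suppose that a class of problems admits regret $\sqrt{Cn}$ at every horizon $n$. The *price* of an entropy is the largest factor, over all such classes, by which the regret of IDS can exceed $\sqrt{CT}$. For $T\ge K$ we prove the following.

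(i) Every entropy has price $\Omega(\log K)$. The entropy may depend on $K$ and $T$, and need not be symmetric, separable or smooth. On the same problems, an entropy built for the class loses only a constant factor.

(ii) The Tsallis entropy of order $1-1/\log K$ has price $O(\log K)$, and is therefore optimal up to a constant.

(iii) We find the price of every Tsallis order in $[1/2,1]$. Order $1/2$ has polynomial price. Shannon entropy is optimal at polynomial horizons, but has price of order $\sqrt{K\log K}$ at exponential ones.

All lower bounds concern the regret that IDS actually incurs, so no sharper analysis can remove them.

### Literature Review

The information ratio is due to Russo and Van Roy [10, 11], and was extended to general potentials in [8, 14, 7]. The order $1-1/\log K$ was used by Zimmert and Lattimore [14] for bandits with graph feedback.

The closest results are converses to information ratio bounds. Lattimore [6] showed that a log-barrier information ratio determines the exponent of $T$ in the minimax regret of partial monitoring, leaving subpolynomial factors open. Foster et al. [3] showed that a Hellinger information ratio is equivalent to the convexified decision-estimation coefficient, a localized form of which bounds regret from below for algorithms with well-behaved tails. Sharper lower bounds through a constrained coefficient appear in [2, 4]. These works measure the difficulty of a class. They do not give lower bounds on what IDS loses by fixing its entropy.

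Our proofs borrow several ideas. Lemma D.2 is a variant of the lower bounds in [2, 4], and uses a stopping argument as in [4]. Revealing arms appear in [11], and the cost of seeking irrelevant information is the subject of [12]. The dyadic martingale in Appendix C is the classical obstruction to uniform convexity in $\ell_1$ (cf. [9]). Building a potential from a value function is familiar from online learning [13].

## 2 Problem Formulation

Logarithms are natural unless a base is shown. The letter $c$ denotes a positive absolute constant, which may differ between statements.

### 2.1 Environments and Bayesian Regret

An *environment* $M$ assigns to each arm $a\in\{1,\dots,K\}$ a reward distribution $M(a)$ on $[0,1]$, with mean $\mu_M(a)$. Its optimal arm $a_*(M)$ is the least index that maximizes $\mu_M$. A *class* $\mathcal M$ is a set of environments.

An environment $M_*$ is drawn from a prior $P$, and $A_*=a_*(M_*)$. As in [1, Section 2], the prior may make the arms dependent. At time $t\ge0$ the agent chooses $A_t$ and observes only a reward $R_{t+1}\sim M_*(A_t)$. The Bayesian regret of a policy $\pi$ is
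$$\mathrm{Regret}(T,\pi)=\mathbb E\sum_{t=0}^{T-1}\big(\mu_{M_*}(A_*)-\mu_{M_*}(A_t)\big).$$
We write $\mathbb E_t$ for expectation given the history before $A_t$, and $p_t$ for the posterior distribution of $A_*$.

### 2.2 Entropies

An *entropy* is a continuous concave function $\Phi$ on the simplex $\Delta^{K-1}$ that vanishes at the vertices $e_1,\dots,e_K$. It is necessarily nonnegative. Every continuous convex potential $F$ gives an entropy $\Phi(p)=\sum_ip_iF(e_i)-F(p)$.

For $q\in[1/2,1)$, the Tsallis entropy and its maximum are
$$\Phi_q(p)=\frac{\sum_ip_i^q-1}{1-q},\qquad D_q=\int_1^Ky^{-q}\,dy .$$
The limit $q\to1$ gives Shannon entropy $\Phi_1$, with $D_1=\log K$.

### 2.3 Information Ratio and IDS

The expected regret and information gain of arm $a$ are
$$\Delta_t(a)=\mathbb E_t[\mu_{M_*}(A_*)-\mu_{M_*}(a)],\qquad g_t(a)=\Phi(p_t)-\mathbb E_t[\Phi(p_{t+1})\mid A_t=a].$$
Both extend linearly to distributions over arms. The gain equals the expected Bregman divergence used in [1, 8] whenever $F$ is differentiable on the relative interior of each face.

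The policy $\Phi$-IDS, written $\pi^\Phi$, draws $A_t$ from a distribution $\pi_t$ that minimizes
$$\Gamma_t(\pi)=\Delta_t(\pi)^2/g_t(\pi).$$
Here $0/0=0$. If every ratio is infinite, the policy plays an arm of least expected regret. Our results hold for every way of breaking ties. *Shannon-IDS* uses $\Phi_1$ and *Tsallis-IDS* uses $\Phi_{1/2}$.

The gains telescope:
$$\mathbb E\sum_{t<T}g_t(\pi_t)\le\max\Phi. \tag{1}$$
By Cauchy–Schwarz, a uniform bound $\Gamma_t(\pi_t)\le\gamma$ therefore gives regret at most $\sqrt{\gamma T\max\Phi}$.

## 3 The Price of an Entropy

A *family* is a class $(M_i)_{i\in I}$, with $I\subseteq\{1,\dots,K\}$, such that $a_*(M_i)=i$. A class $\mathcal M$ *induces* this family if each $M_i$ is a mixture of environments in $\mathcal M$ whose optimal arm is $i$.

Call $\mathcal M$ *$C$-learnable* if, for every induced family, every prior on that family and every horizon $n$, some policy has Bayesian regret at most $\sqrt{Cn}$. A family induces only its subfamilies. It is therefore $C$-learnable whenever its minimax regret is at most $\sqrt{Cn}$ for all $n$.

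The next proposition relates this benchmark to the choice of entropy. It is proved in Appendix A.

**Proposition 3.1.**

(i) *If some entropy $\Phi$ satisfies $\min_\pi\Gamma_0(\pi)\le\gamma$ at every prior on $\mathcal M$, then $\mathcal M$ is $(\gamma\max\Phi)$-learnable.*

(ii) *For every $C$-learnable family and every $T$, there is an entropy $\Phi$ with $\mathrm{Regret}(T,\pi^\Phi)\le32\sqrt{CT}$ under every prior on the family.*

For example, the class of all environments is $2K$-learnable [8], and $d$-dimensional linear bandits are $(\frac d2\log K)$-learnable [10].

Define the *price* of $\Phi$ by
$$\rho(\Phi,T)=\sup\frac{\mathrm{Regret}(T,\pi^\Phi)}{\sqrt{CT}},$$
where the supremum is over $C\ge1$, $C$-learnable classes and priors on them. Call a family *easy* if its minimax regret is at most $200\sqrt n$ for every $n$. Our main result applies to all entropies.

**Theorem 3.2.** *Let $T\ge K\ge257$. For every entropy $\Phi$ there are an easy family and a prior on it such that*
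$$\mathrm{Regret}(T,\pi^\Phi)\ge c\sqrt T\log K .$$

For Tsallis entropies we obtain matching bounds. Put
$$N_q=\min\Big\{K,\ \log T,\ \frac1{1-q}\Big\},$$
where the last entry is infinite if $q=1$.

**Theorem 3.3.** *Let $q\in[1/2,1]$.*

(i) *If $K\ge2$ and $T\ge3$, then $\rho(\Phi_q,T)\le300\sqrt{D_qN_q}$.*

(ii) *If $T\ge K\ge257$, there are an easy family and a prior on it with $\mathrm{Regret}(T,\pi^{\Phi_q})\ge c\sqrt{D_qN_qT}$.*

When $q=1-1/\log K$, we have $D_q=(e-1)\log K$ and $N_q\le\log K$. The two theorems then meet.

**Corollary 3.4.** *For $T\ge K\ge257$,*
$$c\log K\le\inf_\Phi\rho(\Phi,T)\le\rho(\Phi_{1-1/\log K},T)\le400\log K .$$

| Entropy | $K\le T\le K^{O(1)}$ | $T\ge e^K$ |
|---|---|---|
| Tsallis, order $1/2$ | $K^{1/4}$ | $K^{1/4}$ |
| Shannon | $\log K$ | $\sqrt{K\log K}$ |
| Tsallis, order $1-1/\log K$ | $\log K$ | $\log K$ |
| Best possible | $\log K$ | $\log K$ |

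*Table 1: Prices up to constant factors. Each entry is both an upper and a lower bound.*

## 4 An Example That Traps IDS

All our lower bounds use one construction. It offers several tests, which settle the questions that matter for reward. It also offers an arm that reveals the whole environment, but only rarely. If the entropy values full revelation far above the tests, IDS waits for revelation.

Let $I=\{1,\dots,K-1\}$, with $K\ge3$. A *design* consists of a distribution $p$ with support $I$ and tests $j=1,\dots,J$. Test $j$ has a nonempty set $S_j\subseteq I$, a gap $u_j\in(0,1/2]$ and a score $\theta_j:I\to[-1,1]$. We require that the sets be disjoint, that $u_{j+1}\ge2u_j$, and that
$$\sum_ip_i\theta_j(i)=0,\qquad\theta_j\ge\tfrac14\text{ on }S_j,\qquad\theta_j\le0\text{ off }S_j. \tag{2}$$
With $v_j(i)=p_i\theta_j(i)$, the information gain of test $j$ is
$$G_j(\Phi)=\Phi(p)-\tfrac12\Phi(p+u_jv_j)-\tfrac12\Phi(p-u_jv_j).$$

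**Example 4.1.** Fix a design, $r\in(0,1]$, $\eta\in(0,1)$ and $b\in(\max_ip_i,1)$. For $i\in I$, environment $M_i$ has prior probability $p_i$. It pays $\frac12+\frac X4$, where $X\in[-2,2]$ is generated as follows.

- At arm $K$, with probability $r$, $X=\pm i/K$ with a fair sign. Otherwise $X=0$.
- At an arm $a\in I$, with probability $\eta$, $X=\mathbb 1\{a=i\}-b$. Otherwise there are two cases. If $a$ lies in no $S_j$, then $X=0$. If $a\in S_j$, then $X=Y-u_j/8$, where $Y=\pm1$ with probabilities $(1\pm u_j\theta_j(i))/2$.

The mean of $X$ under $M_i$ is $x_i(K)=0$ at arm $K$, and
$$x_i(a)=(1-\eta)u_j\big(\theta_j(i)-\tfrac18\big)+\eta\big(\mathbb 1\{a=i\}-b\big)\qquad(a\in S_j). \tag{3}$$
The first term is absent if $a\in I$ lies in no $S_j$. By (2), the first term is largest, and nonnegative, at $a=i$. The second is positive only at $a=i$. So arm $i$ is uniquely optimal in $M_i$, and these environments form a family.

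**Proposition 4.2.** *For every design and every $\omega>0$, one can choose $r$ and $\eta$ so that the following hold.*

(i) *The family is easy.*

(ii) *Suppose that at each time an agent runs IDS with an entropy $\Phi$, possibly depending on the history, that satisfies*
$$G_j(\Phi)\le\omega\,u_j\,\Phi(p)\quad\text{for all }j. \tag{4}$$
*Then its regret at every horizon $T$ is at least*
$$\frac1{72}\min\Big\{T\sum_jp(S_j)u_j,\ \frac1\omega\Big\}.$$

The proof is in Appendix B. It remains to find, for an arbitrary entropy, a design whose tests it undervalues. This is done in Appendix C.

**Proposition 4.3.** *Let $K\ge257$, $L=\lfloor\log_{16}(K-1)\rfloor-1$ and $0<\varepsilon\le2^{-L-2}$. For every entropy $\Phi$, some design has $\sum_jp(S_j)u_j\ge L\varepsilon/8$ and satisfies (4) with $\omega=64\varepsilon/L$.*

The factor $L$ appears twice, for different reasons. There are order $L$ scales of gap, and each adds equally to the regret of waiting. Within each scale, the identity of the optimal arm takes $L$ bits to describe, so a typical bit carries only a $1/L$ share of that scale's entropy budget. The test asks about such a bit.

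**Proof of Theorem 3.2.** Take $\varepsilon=1/\sqrt{8T}$. This is admissible because $4^{L+2}\le4\sqrt K\le8T$. Propositions 4.2 and 4.3 give an easy family with regret at least
$$\frac1{72}\min\Big\{\frac{TL\varepsilon}8,\ \frac L{64\varepsilon}\Big\}=\frac{L\sqrt T}{576\sqrt8}.$$
Finally, $\log K\le(L+2)\log16\le9L$. ∎

## 5 Accounting for Regret at Every Scale

The upper bound converts learnability into a bound on the information ratio. Write
$$\delta_t=\min_a\Delta_t(a),\qquad\lambda_t=\max_a\frac{g_t(a)}{\Delta_t(a)}\quad(\text{when }\delta_t>0).$$

**Proposition 5.1.** *Let the prior be supported on a $C$-learnable class, with $C\ge1$, and measure gains by $\Phi_q$, with $q\in[1/2,1]$. Whenever $\delta_t>0$,*
$$\min_\pi\Gamma_t(\pi)\le8\cdot10^4\,C\,\min\Big\{K,\ \log\frac2{\delta_t},\ \frac1{1-q}\Big\}.$$

Appendix D proves this and deduces Theorem 3.3(i). To describe the argument, let $s(u)$ be the posterior probability that the expected optimal reward, given $A_*$, exceeds the greedy reward by at least $u$. Learnability forces some arm to be informative about this event, which yields $u\,s(u)^q=O(C\lambda_t)$ for all $u\ge\delta_t/2$. Meanwhile $\delta_t\le\int s(u)\,du$.

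The resulting tail $u^{-1/q}$ is integrable for $q<1$, but not for $q=1$. Lowering the order by $1/\log K$ restores integrability and changes the maximum entropy by only a constant factor.

## 6 Example: Shannon versus Tsallis

For Tsallis entropies the hard design is explicit.

**Example 6.1.** Let $K\ge257$, $1\le J\le K/8$ and $0<\varepsilon\le2^{-J-3}$. For $j\le J$, set
$$p_{2j-1}=p_{2j}=2^{-j-2},\qquad S_j=\{2j\},\qquad\theta_j=e_{2j}-e_{2j-1},\qquad u_j=\varepsilon2^{j+2}.$$
Spread the remaining mass, which exceeds $1/2$, uniformly over the other $K-1-2J\ge K/2$ points of $I$.

This is a design with $\sum_jp(S_j)u_j=J\varepsilon$. By concavity,
$$\Phi_q(p)\ge\frac12\int_1^{K/2}y^{-q}\,dy\ge\frac{D_q}6.$$
For $q<1$, the second derivative of $(1+x)^q/(1-q)$ lies in $[-4,0]$ when $|x|\le1/2$. Test $j$ changes two coordinates of $p$ by factors $1\pm u_j$, so $G_j(\Phi_q)\le4u_j^2p_{2j}^q$. This extends to $q=1$ by continuity. Hence $\Phi_q$ satisfies (4) whenever
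$$\omega\ge24\,\varepsilon\,2^{(J+2)(1-q)}/D_q. \tag{5}$$

**Proof of Theorem 3.3(ii).** Take $J=\max\{1,\lfloor N_q/8\rfloor\}$ and $\varepsilon=\sqrt{D_q/(96JT)}$. Then
$$\frac{N_q}{16}\le J\le\min\Big\{\frac K8,\ \frac{\log T}4,\ \frac1{1-q}\Big\}.$$
Since $D_q\le2\sqrt T$ and $4^J\le T^{0.35}$, we have $\varepsilon^24^{J+3}\le\frac43T^{-0.15}\le1$. So $\varepsilon$ is admissible. Also $(J+2)(1-q)\le2$, so (5) holds with $\omega=96\varepsilon/D_q$. Proposition 4.2 gives regret at least $\frac1{72}\sqrt{JD_qT/96}$. ∎

Applying the lower bound of Theorem 3.3 to one order and its upper bound to the other gives both separations sought in [1].

**Corollary 6.2.** *Let $K\ge257$.*

(i) *For $T=K$, there is a $K$-armed bandit prior under which the regret of Tsallis-IDS is at least $cK^{1/4}/\log K$ times that of Shannon-IDS.*

(ii) *For each $T\ge e^K$, there is a $K$-armed bandit prior under which the regret of Shannon-IDS is at least $cK^{1/4}\sqrt{\log K}$ times that of Tsallis-IDS.*

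In (ii), Shannon-IDS has regret of order $\sqrt{KT\log K}$ although the family is easy. So the order $\sqrt{KT}$ bound for Shannon-IDS under arbitrary priors, raised as an open problem in [1], does not hold.

A natural way to automate the choice of entropy is to tune the order $q$. This cannot remove the factor $\log K$.

**Proposition 6.3.** *Let $T\ge K\ge257$. There are an easy family and a prior on it such that every agent that runs $\Phi_{q_t}$-IDS at time $t$ has regret at least $c\sqrt T\log K$. Here $q_t\in[1/2,1]$ may depend on the prior, the horizon and the history.*

*Proof.* In Example 6.1 take $J=\lfloor\frac12\log_2K\rfloor-2\ge2$ and $\varepsilon=1/(2\sqrt T)$. This is admissible because $2^{J+2}\le\sqrt K$. By Jensen's inequality,
$$D_q=\int_0^{\log K}e^{(1-q)x}\,dx\ge K^{(1-q)/2}\log K.$$
So $\omega=24\varepsilon/\log K$ satisfies (5) for all $q$ at once. Proposition 4.2 gives regret at least $\frac1{72}\min\{J/2,\ (\log K)/12\}\sqrt T$. ∎

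## 7 Conclusion

The least price of an entropy chosen without regard to problem structure is $\Theta(\log K)$. Neither entropy compared in [1] attains it at all horizons, while a Tsallis order just below one does. We have not optimized constants, and the results do not predict the outcome of experiments with moderate $K$. Three questions remain.

(i) Our examples have dependent arms, and one arm whose reward can identify the environment. What is the least price for Bernoulli rewards, or for independent arms?

(ii) The benchmark is a $\sqrt T$ rate with $C\ge1$. Which entropies are best for classes that admit faster rates?

(iii) The entropy in Proposition 3.1(ii) is the value function of a Bayesian control problem. Can a tractable entropy, computed from the class, also remove the factor $\log K$?

# Appendix

## Overview of the Appendix

Appendix A records basic properties of IDS and proves Proposition 3.1. Appendix B analyzes Example 4.1. Appendix C constructs a design against an arbitrary entropy. Appendix D proves the upper bounds.

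## A Proof of Proposition 3.1

Statements like the following lemma are standard; see [5] and [6, Lemma 5]. We drop the subscript $t$.

**Lemma A.1.** *The distribution $\pi$ chosen by IDS satisfies $\Delta(\pi)\le4\delta$. If $\delta,\lambda>0$, then also*
$$\Gamma(\pi)\le4\delta/\lambda,\qquad\lambda\Delta(\pi)\le4g(\pi).$$
*In that case, if an arm has regret $\delta$ and is the only maximizer of $g(a)/\Delta(a)$, IDS plays it with probability one.*

*Proof.* If $\delta=0$ or $\lambda=0$, our conventions give $\Delta(\pi)=\delta$. Otherwise let $a$ attain $\lambda$. Play $a$ with probability $\delta/\Delta(a)$, and an arm of regret $\delta$ with the remaining probability. This has regret at most $2\delta$ and gain at least $\lambda\delta$. Hence $\Gamma(\pi)\le4\delta/\lambda$, and $\Delta(\pi)\ge\delta$ then gives $\lambda\Delta(\pi)\le4g(\pi)$.

Every distribution $\pi'$ has $g(\pi')\le\lambda\Delta(\pi')$, so
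$$\Gamma(\pi')\ge\Delta(\pi')/\lambda\ge\delta/\lambda.$$
Taking $\pi'=\pi$ gives $\Delta(\pi)\le4\delta$. An arm as in the last claim has ratio $\delta/\lambda$, and the first inequality is strict for every other distribution. ∎

**Proof of Proposition 3.1(i).** Let $(M_i)$ be an induced family, with $M_i$ the mixture of a measure $P_i$ on $\mathcal M$. Compare a belief $p$ on the family with the prior $\sum_ip_iP_i$ on $\mathcal M$. They have the same law of $A_*$, and the same reward laws given $A_*$. So they have the same regrets and gains. Thus $\Phi$-IDS on the family always has ratio at most $\gamma$, and (1) bounds its regret by $\sqrt{\gamma n\max\Phi}$. ∎

**Proof of Proposition 3.1(ii).** Let $\beta=1-1/T$, and let $V_i(\pi)\in[0,T]$ be the $\beta$-discounted regret of policy $\pi$ in $M_i$. Define
$$\Phi(p)=\inf_\pi\sum_{i\in I}p_iV_i(\pi).$$
This function is concave, Lipschitz and zero at the vertices, so it is an entropy.

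Every $T$ steps, restart a policy whose $T$-step Bayesian regret under the current posterior is at most $\sqrt{CT}$. Since $\beta^T\le1/2$, this shows $\Phi\le B:=2\sqrt{CT}$.

By the Bellman equation, at each time some arm $a$ satisfies
$$\Phi(p_t)=\Delta_t(a)+\beta\,\mathbb E_t[\Phi(p_{t+1})\mid A_t=a].$$
Hence $\Delta_t(a)\le g_t(a)+B/T$. If $\delta_t>2B/T$, then $\lambda_t\ge1/2$, and Lemma A.1 gives $\Delta_t(\pi_t)\le8g_t(\pi_t)$. Otherwise it gives $\Delta_t(\pi_t)\le8B/T$. Summing and using (1), the regret is at most $16B$. ∎

## B Proof of Proposition 4.2

We measure regret in units of $X$ and divide by four at the end. This rescaling does not affect the choices of IDS. Define
$$d=\sum_j\sum_{i\in S_j}p_iu_j\big(\theta_j(i)-\tfrac18\big)\ge\frac18\sum_jp(S_j)u_j,$$
$$\delta=\sum_ip_ix_i(i)=(1-\eta)d+\eta(1-b).$$
Set $r=\min\{1,9\omega d\}$. Since $\delta\to d>0$ as $\eta\to0$, we can choose $\eta>0$ with
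$$\eta\le\min\{r,\ u_1/50\},\qquad\delta\ge0.8\,d,\qquad8\omega\delta+\eta<9\omega d. \tag{6}$$
These choices do not depend on any entropy.

### B.1 The Family Is Easy

Fix a horizon $n$. If $r\sqrt n\ge1$, play arm $K$ until it reveals $i$, and then play $i$. The expected wait is $1/r\le\sqrt n$, which suffices.

Otherwise $\eta\le r<n^{-1/2}$. Choose one arm $a_j\in S_j$ for each $j$. By (2), (3) and (6),
$$\begin{aligned}
i\notin S_j&\ \Longrightarrow\ x_i(a_j)\le-u_j/10,\\
i\in S_j&\ \Longrightarrow\ x_i(a_j)\ge u_j/10,\quad x_i(i)-x_i(a_j)\le\eta,\quad x_i(i)\le u_j.
\end{aligned}$$

Call test $j$ *active* if $y_j:=u_j\sqrt n\ge1$, and for such a test let $z_j=(20/u_j)\log(nu_j^2)$. The policy visits the active tests in order of decreasing gap. It plays $a_j$ until the sum of the values of $X$ observed there falls below $-z_j$, and then moves on. When no active test remains, it plays arm $K$. Let $n_j$ be the number of plays of $a_j$ in $n$ rounds.

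Fix the environment $M_i$. For an active test with $i\notin S_j$, Wald's identity gives
$$|x_i(a_j)|\,\mathbb En_j\le z_j+2. \tag{7}$$
The numbers $y_j$ at least double from one test to the next, so
$$\sum_{j\text{ active}}(z_j+2)\le\sqrt n\sum_{j\text{ active}}\frac{40\log y_j+2}{y_j}\le32\sqrt n\sum_{j\text{ active}}y_j^{-1/2}\le110\sqrt n. \tag{8}$$

If $i$ belongs to no active test, then $x_i(i)\le n^{-1/2}$. By (7) and (8), the regret is at most $111\sqrt n$.

Now suppose $i\in S_k$ with $k$ active. Hoeffding's lemma gives $\mathbb Ee^{-u_kX/20}\le1$ at arm $a_k$. By the maximal inequality for nonnegative supermartingales, this arm is abandoned with probability at most $e^{-u_kz_k/20}=1/(nu_k^2)$. For $j>k$, (7) and $u_k\le u_j/2$ give $u_k\mathbb En_j\le5(z_j+2)$. Therefore
$$u_k\,\mathbb E[n-n_k]\le550\sqrt n+\frac1{u_k}\le551\sqrt n.$$
The regret is at most $\eta n+110\sqrt n+u_k\mathbb E[n-n_k]\le662\sqrt n$. Dividing by four proves (i). ∎

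### B.2 IDS Waits for Revelation

At belief $p$, arm $K$ has regret $\delta$ and gain $r\Phi(p)$. An arm $a\in S_j$ has
$$\Delta(a)=\delta+(1-\eta)\frac{u_j}8+\eta(b-p_a)>\delta,\qquad g(a)\le(1-\eta)G_j(\Phi)+\eta\Phi(p).$$
To see the second bound, also tell the agent whether the event of probability $\eta$ occurred. By concavity this can only increase the gain. If the event occurred, the gain is at most $\Phi(p)$. If not, the posterior is $p\pm u_jv_j$ with equal probabilities. For an arm of $I$ in no $S_j$, both formulas hold without the terms that involve $j$.

Suppose that $r<1$. If $\Phi(p)>0$, then (4) and (6) give, for every $a\in I$,
$$\frac{g(a)}{\Delta(a)}\le\Big(8\omega+\frac\eta\delta\Big)\Phi(p)<\frac{r\Phi(p)}\delta=\frac{g(K)}{\Delta(K)}.$$
By Lemma A.1, IDS plays arm $K$. If $\Phi(p)=0$, all gains vanish, and IDS again plays $K$, the unique arm of least regret.

Observing $X=0$ at arm $K$ leaves the belief equal to $p$. So the agent stays at this arm until revelation, and its regret is at least
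$$\delta\sum_{t<T}(1-r)^t\ge(1-e^{-1})\,\delta\min\Big\{T,\frac1r\Big\}\ge\frac12\min\Big\{dT,\ \frac1{9\omega}\Big\}.$$
If $r=1$, the same bound holds, since the first round costs every agent at least $\delta$. Dividing by four and using the lower bound on $d$ proves (ii). ∎

## C Proof of Proposition 4.3

We draw the design at random. Let $U$ be the uniform distribution on $I$, and let $p^\circ$ maximize $\Phi$ over distributions on $I$. For $j=1,\dots,L$, put $m_j=2^{-j-1}$ and $u_j=\varepsilon/m_j\le1/2$. Let
$$w=\tfrac14p^\circ+\Big(\tfrac34-\sum_jm_j\Big)U,$$
so that $w\ge U/4$ coordinatewise.

Independently for each $j$, draw:

- a level $\ell_j$, uniform on $\{0,\dots,L-1\}$;
- two independent samples from $U$, each of $2^{\ell_j}$ independent points, with empirical distributions $\xi_j^+$ and $\xi_j^-$;
- an independent number $s_j$, uniform on $[-1/2,1/2]$.

Write $\xi_j(s)=\frac{1+s}2\xi_j^++\frac{1-s}2\xi_j^-$, and define
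$$p=w+\sum_jm_j\xi_j(s_j),\qquad v_j=\frac{m_j}4(\xi_j^+-\xi_j^-),\qquad\theta_j(i)=\frac{v_j(i)}{p_i},\qquad S_j=\operatorname{supp}\xi_j^+.$$
Then $p$ is a distribution with support $I$. Since $p\ge p^\circ/4$, concavity gives $\Phi(p)\ge\Phi(p^\circ)/4$.

**Step 1: this is a design with probability at least $3/4$.** We always have $|\theta_j|\le1$, $\sum_ip_i\theta_j(i)=0$ and $\theta_j\le0$ off $S_j$. We also have $p(S_j)\ge m_j/4$, so
$$p(S_j)u_j\ge\varepsilon/4. \tag{9}$$

At most $L2^L\le4^L/2$ points are drawn. Consider the event that they are all distinct and that each satisfies $w(i)\le4^{-L-1}$. At most $4^{L+1}$ points of $I$ violate this inequality, and $|I|\ge16^{L+1}$. So the event fails with probability at most
$$\frac{16^L/8+2\cdot16^L}{16^{L+1}}<\frac14.$$

On this event the sets $S_j$ are disjoint. For $i\in S_j$ we have $v_j(i)=m_j2^{-\ell_j}/4\ge4^{-L-1}\ge w(i)$. Hence
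$$p_i\le w(i)+\tfrac34m_j2^{-\ell_j}\le4v_j(i),$$
so $\theta_j(i)\ge1/4$, as required.

**Step 2: averaging over $s_j$.** Let $f$ be continuous and concave on $[-1,1]$, and let $0<h\le1/4$. We claim that
$$\int_{-1/2}^{1/2}\Big(f(s)-\frac{f(s+h)+f(s-h)}2\Big)ds\le4h^2\Big(f(0)-\frac{f(1)+f(-1)}2\Big). \tag{10}$$
Let $\nu=-f''$, a nonnegative measure on $(-1,1)$. The integrand equals $\frac12\int(h-|x-s|)_+\,\nu(dx)$, so the left side is at most $\frac12h^2\nu([-\frac34,\frac34])$. The bracket on the right equals $\frac12\int(1-|x|)\,\nu(dx)$, which is at least $\frac18\nu([-\frac34,\frac34])$. This proves (10).

**Step 3: averaging over $\ell_j$.** Fix $j$, and condition on the draws for all other tests. This fixes $y=w+\sum_{k\ne j}m_k\xi_k(s_k)$. For a distribution $\xi$ on $I$, put $\psi(\xi)=\Phi(y+m_j\xi)$. Let $\alpha_\ell$ be the expected value of $\psi$ at the empirical distribution of $2^\ell$ independent points from $U$.

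Moving from $p$ to $p\pm u_jv_j$ replaces $s_j$ by $s_j\pm u_j/2$. Apply (10) with $f(s)=\psi(\xi_j(s))$ and $h=u_j/2$. Given $\ell_j=\ell$, the value $f(0)$ has mean $\alpha_{\ell+1}$, and each of $f(\pm1)$ has mean $\alpha_\ell$. Thus
$$\mathbb E[G_j(\Phi)\mid y]\le\frac{u_j^2}L\sum_{\ell=0}^{L-1}(\alpha_{\ell+1}-\alpha_\ell)=\frac{u_j^2}L(\alpha_L-\alpha_0).$$

Let $z=y+m_jU$. Jensen's inequality gives $\alpha_L\le\Phi(z)$. Since $z\ge U/4$, the vector $z+(e_i-U)/4$ is a distribution for each $i\in I$. Moreover $4m_j\le1$ and
$$y+m_je_i=(1-4m_j)\,z+4m_j\Big(z+\frac{e_i-U}4\Big).$$
Concavity and nonnegativity of $\Phi$ give $\alpha_0\ge(1-4m_j)\Phi(z)$. Therefore $\alpha_L-\alpha_0\le4m_j\Phi(p^\circ)$. Since $u_jm_j=\varepsilon$,
$$\mathbb E\Big[\frac{G_j(\Phi)}{u_j}\Big]\le\frac{4\varepsilon\,\Phi(p^\circ)}L .$$

**Step 4: selecting tests.** By Markov's inequality, with probability at least $1/2$, the average over $j$ of the nonnegative numbers $G_j(\Phi)/u_j$ is at most $8\varepsilon\Phi(p^\circ)/L$. Fix an outcome in both this event and the event of Step 1. At least $L/2$ tests then satisfy
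$$\frac{G_j(\Phi)}{u_j}\le\frac{16\varepsilon\,\Phi(p^\circ)}L\le\frac{64\varepsilon}L\Phi(p).$$
Keep only these tests, and leave $p$ unchanged. The result is a design that satisfies (4) with $\omega=64\varepsilon/L$. By (9), it has $\sum_jp(S_j)u_j\ge L\varepsilon/8$. ∎

## D Proofs of Proposition 5.1 and Theorem 3.3(i)

Fix a time and a history, and drop the time subscript. Let $I$ now denote the support of the posterior $p$. For $i\in I$, let $M_i$ be the posterior mixture of environments given $A_*=i$, with means $\mu_i(a)$. This family is induced by the class.

Let $\bar M=\sum_ip_iM_i$, with means $\bar\mu(a)$, and let $m=\max_a\bar\mu(a)$. Note that $M_i(a)\ll\bar M(a)$. Define the squared Hellinger distance
$$h_i(a)=1-\int\sqrt{dM_i(a)\,d\bar M(a)} .$$
Rewards lie in $[0,1]$, and total variation distance is at most $\sqrt{2h_i(a)}$. Hence
$$|\mu_i(a)-\bar\mu(a)|\le\sqrt{2h_i(a)}. \tag{11}$$

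**Lemma D.1.** *For $q\in[1/2,1]$, the gain under $\Phi_q$ satisfies $g(a)\ge2\sum_ip_i^qh_i(a)$.*

*Proof.* Let $q<1$, and let $x_i$ be the density $dM_i(a)/d\bar M(a)$ evaluated at a draw from $\bar M(a)$. The next posterior is $(p_ix_i)_i$, so
$$g(a)=\sum_ip_i^q\,\frac{1-\mathbb Ex_i^q}{1-q}.$$
The weighted AM–GM inequality gives $x^q\le2(1-q)\sqrt x+(2q-1)x$. Now use $\mathbb Ex_i=1$ and $\mathbb E\sqrt{x_i}=1-h_i(a)$. The case $q=1$ follows by taking limits. ∎

**Lemma D.2.** *Let $u>0$, and let $\nu$ be a distribution on $\{i\in I:\mu_i(i)\ge m+u\}$. Put $w(a)=m+u-\bar\mu(a)$ and $\kappa=u/(10^4C)$. Then some arm satisfies*
$$\sum_i\nu_ih_i(a)\ge\kappa\,w(a).$$

*Proof.* Suppose not. Let $n=\lfloor64C/u^2\rfloor+1$. Since $u\le1\le C$, we have $n\le65C/u^2$. Take a policy whose Bayesian regret on the family, under prior $\nu$ and at horizon $n$, is at most $\sqrt{Cn}$.

Consider two laws for a fresh run of this policy. Under both, an index $\iota$ is drawn from $\nu$. Under $\mathbb P$, rewards come from $M_\iota$. Under $\mathbb Q$, they come from $\bar M$, so the run is independent of $\iota$.

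*An event with large regret.* Let $\tau$ be the first $t$ with $\sum_{s=0}^tw(A_s)\ge nu$, and let $W=\sum_{s=0}^\tau w(A_s)$. Since $w\ge u$, we have $\tau\le n-1$. Let $E$ be the event that
$$\sum_{s<\tau}h_\iota(A_s)\le\frac1{50}\qquad\text{and}\qquad\sum_{s\le\tau}|\mu_\iota(A_s)-\bar\mu(A_s)|\le\frac W2.$$
On $E$,
$$\sum_{s\le\tau}\big(\mu_\iota(\iota)-\mu_\iota(A_s)\big)\ge\frac W2\ge\frac{nu}2. \tag{12}$$

Under $\mathbb Q$, condition on the run. The first sum defining $E$ has mean at most $\kappa nu\le0.0065$. By (11) and Jensen's inequality, the second has mean at most
$$\sum_{s\le\tau}\sqrt{2\kappa w(A_s)}\le\sqrt{2\kappa/u}\;W\le0.015\,W.$$
Markov's inequality gives $\mathbb Q(E)\ge1-0.325-0.03\ge0.64$.

*Change of measure.* Let $\mathcal G_t$ be generated by $\iota,A_0,R_1,\dots,R_t,A_t$. The density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal G_t$ is
$$Z_t=\prod_{s<t}\frac{dM_\iota(A_s)}{d\bar M(A_s)}(R_{s+1}).$$
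Let $\sigma$ be the smaller of $\tau$ and the first $t$ with $\sum_{s\le t}h_\iota(A_s)>1/50$. This is a bounded stopping time. On $E$ we have $\sigma=\tau$, so $E\in\mathcal G_\sigma$.

Under $\mathbb Q$, the process $\sqrt{Z_t}\big/\prod_{s<t}(1-h_\iota(A_s))$ is a martingale with mean one. At time $\sigma$ its denominator is at least $49/50$. Hence $\mathbb E_{\mathbb Q}\sqrt{Z_\sigma}\ge49/50$, and so $\mathbb E_{\mathbb Q}(\sqrt{Z_\sigma}-1)^2\le1/25$. By the triangle inequality in $L^2(\mathbb Q)$,
$$\sqrt{\mathbb P(E)}=\big\|\sqrt{Z_\sigma}\,\mathbb 1_E\big\|_2\ge\sqrt{\mathbb Q(E)}-\tfrac15\ge\tfrac12 .$$

Regret is nonnegative in every round. By (12), the Bayesian regret is therefore at least $nu/8$. Since $nu^2>64C$, this exceeds $\sqrt{Cn}$, a contradiction. ∎

**Proof of Proposition 5.1.** Let $y_i=\mu_i(i)-m$. Then
$$\delta=\sum_ip_iy_i,\qquad\Delta(a)=\delta+m-\bar\mu(a).$$
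Put $s(u)=\sum_{i:\,y_i\ge u}p_i$ and $\Lambda=10^4C\lambda$.

Fix $u\ge\delta/2$ with $s(u)>0$. Apply Lemma D.2 with $\nu$ equal to $p$ conditioned on $\{i:y_i\ge u\}$. On this set $p_i^q\ge s(u)^q\nu_i$. Also $2w(a)\ge\Delta(a)$ for every arm. For the arm supplied by Lemma D.2, Lemma D.1 gives
$$g(a)\ge2s(u)^q\kappa\,w(a)\ge s(u)^q\kappa\,\Delta(a).$$
Thus
$$u\,s(u)^q\le\Lambda\qquad\text{for all }u\ge\delta/2. \tag{13}$$
In particular $\lambda>0$, because $s(\delta)>0$.

Since $\delta\le\int_0^1s(u)\,du$ and $s\le1$, we have
$$\frac\delta2\le\int_{\delta/2}^1s(u)\,du.$$
We bound this integral in three ways, using (13) and $s\le s^q$.

- It is at most $\sum_{i:\,y_i\ge\delta/2}p_iy_i\le\sum_{i:\,y_i\ge\delta/2}s(y_i)y_i\le K\Lambda$.
- It is at most $\int_{\delta/2}^1(\Lambda/u)\,du=\Lambda\log(2/\delta)$.
- If $q<1$, it is at most $\int_0^\infty\min\{1,(\Lambda/u)^{1/q}\}\,du=\Lambda/(1-q)$.

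Hence $\delta/\lambda\le2\cdot10^4\,C\min\{K,\log(2/\delta),1/(1-q)\}$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.3(i).** By Lemma A.1, rounds with $\delta_t\le2/T$ contribute at most $8$ to the regret. In every other round, Proposition 5.1 gives
$$\Delta_t(\pi_t)^2\le8\cdot10^4\,CN_q\,g_t(\pi_t).$$
By Cauchy–Schwarz and (1),
$$\mathrm{Regret}(T,\pi^{\Phi_q})\le8+283\sqrt{CN_qD_qT}\le300\sqrt{CN_qD_qT},$$
where the last step uses $CN_qD_qT\ge1$. ∎
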